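# The entropy of the q-deformed ETH matrix model as a sum over torus links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many pairs of large matrices have the correlation functions of the double-scaled SYK model with matter. In the $q$-deformed two-matrix model of Jafferis, Kolchmeyer, Mukhametzhanov and Sonner, the saddle-point answer is given by the sphere amplitude. We compute this saddle entropy exactly, for any number of matrices and all real crossing weights $|q_{ij}|<1$. It is a convergent sum over torus links, drawn with and without their axis.

When $\sum_{j\le i}|q_{ij}|<1$ for every $i$, we prove that the same sum is the true large $N$ log-volume, namely Voiculescu's microstates free entropy of the mixed $q$-Gaussians. For two matrices this includes the whole region in which the model's double-trumpet series converges, and part of the region in which it diverges.

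The saddle entropy is analytic across the Hagedorn transition. In the JT limit with SYK weights it behaves as $-\exp[(b_H^2+o(1))/4\lambda]$, where $b_H$ is the inverse Hagedorn temperature. That limit lies outside the range in which we prove the volume interpretation.

## 1 Introduction

The Eigenstate Thermalization Hypothesis (ETH) [1] treats the Hamiltonian and the simple operators of a chaotic system as typical matrices with prescribed correlation functions. The volume of the set of such matrices measures how much the correlators leave undetermined. It is hard to compute unless the ensemble is Gaussian.

A concrete non-Gaussian ensemble was constructed by Jafferis, Kolchmeyer, Mukhametzhanov and Sonner [2]. Their $q$-deformed model is a single-trace integral over two Hermitian matrices $A$ and $B$. Its disk correlators are those of the Hamiltonian and one matter operator in double-scaled SYK [3], and a further limit gives those of JT gravity with a scalar. They studied the disk and the double-trumpet, and sketched the pair of pants. Here we ask for the sphere, which gives the entropy of the ensemble.

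We allow $d$ matrices $X_1,\dots,X_d$ and a symmetric matrix $Q=(q_{ij})$ of crossing weights. The disk correlators are

$$\tau(X_{i_1}\cdots X_{i_n})=\sum_{\text{chord diagrams}}\ \prod_{\text{crossings}}q_{ij},\tag{1.1}$$

where chords join equal labels, and a crossing of an $i$-chord with a $j$-chord has weight $q_{ij}$. In free probability, $\tau$ is the law of the mixed $q$-Gaussians [4]. The model of [2] has $d=2$ and $(q_{11},q_{22},q_{12})=(q_A,q_B,\tilde q)$.

Let $V$ be the potential, and let $e^{N^2F_0}$ be the contribution of the saddle to $\int dX\,e^{-N\operatorname{Tr}V}$. The disk data do not fix the constant term of $V$. The combination that is independent of this constant is $S=F_0+\tau(V)$. Along any path of weights we have $\dot F_0=-\tau(\dot V)$, so

$$\dot S=\dot\tau(V),\qquad S(0)=\tfrac d2\log (2\pi e).\tag{1.2}$$

The second condition normalizes the measure. We take (1.2) as the definition of the *saddle entropy*.

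To state the answer, let $r=(r_1,\dots,r_d)$, and define an operator on the span of the words of length $k$ in the letters $1,\dots,d$:

$$C_k(r)\,w_1\cdots w_k=r_{w_k}^2\prod_{l<k}q_{w_kw_l}\;\,w_kw_1\cdots w_{k-1},\qquad Z_{k,n}(r)=\operatorname{Tr}C_k(r)^n.\tag{1.3}$$

For $r=\mathbf 1=(1,\dots,1)$, this trace is the chord weight of the $(k,n)$ torus link, drawn as a closed braid on $k$ strands and summed over the species of its components. For $r=q_i=(q_{i1},\dots,q_{id})$, it is the weight of the same link together with an *axis*. This is a closed $i$-chord that runs along the braid and crosses it $2n$ times. We will find

$$\boxed{\;S=\frac d2\log(2\pi e)+\frac12\sum_{1\le k\le n}{\vphantom{\sum}}'\;\frac1n\Big[(1-\delta_{k1})\,Z_{k,n}(\mathbf 1)-\sum_{i=1}^d Z_{k,n}(q_i)\Big].\;}\tag{1.4}$$

Throughout, the prime gives weight $\frac12$ to the terms with $k=n$. Our results are as follows.

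- In section 4 we compute the determinant of the propagator of one extra chord, as a power series in its crossing weights. This propagator is the $q$-Mehler kernel in $d$ noncommuting variables.
- In section 5 we show that $2S$ is a sum of $d$ such log-determinants minus one more, which plays the role of a ghost. This proves (1.4) for all real $Q$ with $|q_{ij}|<1$.
- In section 6 and appendix A we prove that (1.4) equals the microstates free entropy, provided that $\sum_{j\le i}|q_{ij}|<1$ for every $i$. For the model of [2] the condition is $\tilde q+\min(q_A,q_B)<1$.
- In section 7 we show that the inverse Hagedorn temperature found in [2] controls the growth of the saddle entropy in the JT limit with SYK weights. We do not prove that the saddle entropy is a volume in that regime.

Several ingredients were known. Miyagawa and Speicher [5] proved that the $q$-Gaussians have a convergent potential for all $|q|<1$, and Yang [6] extended their conjugate variables to general twists. For sufficiently small weights, free transport [7,8] expresses the variables as functions of semicirculars. For small perturbations of a Gaussian potential, the free entropy is a convergent sum over planar maps [9]. These works do not evaluate the entropy, and we know of no earlier closed formula for it when $d\ge2$ and the weights are generic.

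Section 2 collects the chord calculus that we need, and section 3 treats a limit in which the answer can be found by hand.

## 2 Chord diagrams and the matrix potential

### 2.1 Wick polynomials

For a word $u$, let $|u|$ be its length and $u^*$ its reversal. The star also denotes the linear map that reverses monomials in the $X_i$. A linear combination of words is *homogeneous* if its words are rearrangements of one another. We write $q_{uv}$ for the product of $q_{ij}$ over all letters $i$ of $u$ and $j$ of $v$, and $r_u$ for the product of $r_i$ over the letters of $u$.

The annihilation operators, a bilinear form and the Wick polynomials are defined by $a_i\emptyset=0$, $\langle\emptyset,v\rangle=\delta_{v,\emptyset}$, $W(\emptyset)=1$ and

$$a_i(ju)=\delta_{ij}u+q_{ij}\,j\,a_iu,\qquad \langle iu,v\rangle=\langle u,a_iv\rangle,\qquad W(iu)=X_iW(u)-W(a_iu).\tag{2.1}$$

The form is symmetric and invariant under reversal. We write $P_n$ for its Gram matrix on words of length $n$.

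Let $\sum u_{(1)}\otimes u_{(2)}$ be the sum over all splittings of $u$ into two complementary subwords. A splitting has a factor $q_{ij}$ for each letter $i$ of $u_{(2)}$ that stood to the left of a letter $j$ of $u_{(1)}$. This operation is coassociative. We use the standard identities [4,10]

$$\tau(W(u))=\delta_{u,\emptyset},\qquad W(u)^*=W(u^*),\qquad \langle uv,w\rangle=\sum\langle u,w_{(1)}\rangle\langle v,w_{(2)}\rangle,\tag{2.2}$$

$$W(u)W(v)=\sum\langle u_{(2)}^*,v_{(1)}\rangle\,W(u_{(1)}v_{(2)}).\tag{2.3}$$

They are polynomial in $Q$, so they hold for weights in any field. If we set $\hat u=(-1)^{|u|}\prod_{a<b}q_{u_au_b}\,u^*$, then also

$$\sum\widehat{u_{(1)}}\,u_{(2)}=\delta_{u,\emptyset}.\tag{2.4}$$

Indeed, the terms cancel in pairs when the first letter of $u$ is moved from one subword to the other.

For complex weights with $|q_{ij}|\le q<1$, the maps $P_n^{\pm1}$ and $W^{\pm1}$ have norm at most $C^n$ in degree $n$. Here we use the $\ell^1$ norm on coefficients, and $C$ depends only on $q$. Only the bound on $P_n^{-1}$ is not immediate from (2.1). Let $T_l$ exchange the letters in positions $l,l+1$ with their crossing weight, and put $R_n=1+T_1+\dots+T_1\cdots T_{n-1}$. Zagier's factorization [11] reads

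$$P_n=(1\otimes P_{n-1})R_n,\qquad R_n(1-T_1\cdots T_{n-1})=(1-T_1^2T_2\cdots T_{n-1})R_{n-1}.$$

It gives $\|R_n^{-1}\|\le\prod_{j\ge1}(1+q^j)/(1-q^j)$, and hence the bound.

### 2.2 A probe chord

Add one more letter $y$, with variable $Y$, whose chord crosses a $j$-chord with weight $r_j$. We identify the polynomial $aYb$ with the *kernel* $a\otimes b$, where $a,b$ are polynomials in the $X_i$. In particular $W(uyv)$ is a kernel, which depends on $r$. On kernels we define

$$(a\otimes b)(a'\otimes b')=aa'\otimes b'b,\qquad (a\otimes b)\#c=acb,\qquad \operatorname{tr}(a\otimes b)=\tau(a)\tau(b).$$

We also use the two anti-automorphisms $(a\otimes b)^\dagger=a^*\otimes b^*$ and $(a\otimes b)^{\mathsf T}=b\otimes a$. Both preserve the trace $\operatorname{tr}$.

The two-point function of the probe is $\omega_r(a\otimes b)=\tau(YaYb)$. It obeys

$$\omega_r\big(W(u)\otimes W(v)\big)=r_u\langle u^*,v\rangle,\qquad \omega_r\big(W(x)^\dagger W(x')\big)=\langle x,x'\rangle,\tag{2.5}$$

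where $x,x'$ each contain one letter $y$. In particular $\omega_0=\operatorname{tr}$, and $\omega_{\mathbf 1}(a\otimes b)=\tau(ab)$. As a series in $r$, we have $\omega_r(G)=\operatorname{tr}(\Xi_rG)$, with the propagator

$$\Xi_r=\sum_{n\ge0}\ \sum_{|u|=|v|=n}r_u\,(P_n^{-1})_{uv}\,W(u)\otimes W(v)^*=\Xi_r^{\mathsf T}.\tag{2.6}$$

This kernel appears in the work of Shlyakhtenko and Dabrowski [12] on $q$-Gaussians.

We will need the value of $\omega_{r'}$ on Wick polynomials built with a different weight $r$:

$$\omega_{r'}\big(W(uyv)\big)=\sum r'_{u_{(1)}}\,r_{u_{(2)}}\,\big\langle (u_{(1)}\widehat{u_{(2)}})^*,v\big\rangle.\tag{2.7}$$

To prove it, note that (2.3) gives the unitriangular relation

$$W(u)\otimes W(v)=\sum r_{u_{(2)}}\langle u_{(2)}^*,v_{(1)}\rangle\,W(u_{(1)}\,y\,v_{(2)}).$$

Apply to this relation the functional defined by the right side of (2.7). By (2.2) and (2.4) the result is $r'_u\langle u^*,v\rangle$, which agrees with (2.5). The case $r'=0$ is

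$$\operatorname{tr}W(uyv)=r_u\langle\hat u^*,v\rangle .\tag{2.8}$$

It vanishes unless $|u|=|v|=m$ for some $m$, and then every term contains at least $m(m-1)/2$ factors $q_{ij}$. This rapid decay was discovered in [5].

Whenever the Gram matrices of the words with one $y$ are invertible, define

$$E_r=\sum_{m\ge0}W(x_m),\qquad \langle x,x_m\rangle=\operatorname{tr}W(x),\tag{2.9}$$

where $x$ and $x_m$ lie in the span of the words with one $y$ and $2m$ other letters. Then

$$\omega_r(GE_r)=\operatorname{tr}G\qquad\text{for every kernel }G.\tag{2.10}$$

Thus $E_r=\Xi_r^{-1}$ as a series in $r$.

Call a series *entire* if its coefficients in degree $n$ decay faster than any exponential. By (2.8) and the bounds of section 2.1, $E_r$ is entire, and it is holomorphic in the weights for $|q_{ij}|,|r_j|<1$.

### 2.3 The potential

For a monomial $f$, let $\partial_if=\sum_{f=aX_ib}a\otimes b$. The gradient $\xi_i$ of the potential is fixed by the planar Schwinger–Dyson equations

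$$\tau(\xi_if)=\operatorname{tr}\partial_if.\tag{2.11}$$

Induction on (2.1) gives $\partial_iW(w)=\sum_{w=uiv}W(uyv)$, with $r=q_i$. Solving (2.11) degree by degree and using (2.8), we see that $\xi_i$ is also entire and holomorphic for $|q_{ij}|<1$, as in [5,6].

Equation (2.11) implies $\sum_i[X_i,\xi_i]=0$. Hence $\xi$ is the cyclic gradient of the entire series $V$ obtained from $\sum_iX_i\xi_i$ by dividing each monomial by its degree. The moments (1.1) grow at most exponentially with the degree, locally uniformly in $Q$. The right side of (1.2) therefore converges and is holomorphic for $|q_{ij}|<1$.

## 3 Warming up with a solvable limit

Take two matrices with $q_B=0$ and $q_A=q$. The eigenvalues of $A$ are $2\cos\theta/\sqrt{1-q}$. For $n\ge1$ the average of $2\cos2n\theta$ is $(-1)^nq^{n(n-1)/2}(1+q^n)$, and the odd harmonics vanish. The Fourier series of the Vandermonde term gives

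$$S(A)=\frac12\log(2\pi e)+\frac14-\frac12\log(1-q)-\sum_{n\ge1}\frac{q^{n(n-1)}(1+q^n)^2}{4n}.\tag{3.1}$$

Given $A$, the matrix $B$ is Gaussian, with variance $\Xi_{\tilde q}=(\tilde q^2;q)_\infty/(\tilde qe^{\pm i\theta_1\pm i\theta_2};q)_\infty$ [2, section 8.5]. It contributes $\frac12\log(2\pi e)+\frac12L(\tilde q)$, where $L(r)$ is the average of $\log\Xi_r$ over both eigenvalues. A second Fourier expansion gives

$$L(r)=-\sum_{n\ge1}\frac{r^{2n}}n\,\frac{1-\frac12q^{n(n-1)}(1+q^n)}{1-q^n}=-\sum_{1\le k\le n}{\vphantom{\sum}}'\;\frac{r^{2n}q^{(k-1)n}}n.\tag{3.2}$$

Two features stand out. The coefficient of $r^{2n}$ is a polynomial in $q$, namely a geometric series cut off at degree $n(n-1)$. Moreover, $2S(A)=L(q)-L(1)$ up to a divergent constant that does not depend on $q$.

With several interacting matrices there is no eigenvalue basis in which to expand. Both features nevertheless survive, and we prove them in the next two sections.

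## 4 The probe determinant

**Theorem 1.** *As a formal power series in $r$, with coefficients in $\mathbb C(Q)$,*

$$L(r):=\operatorname{tr}\log\Xi_r=-\sum_{1\le k\le n}{\vphantom{\sum}}'\;\frac1n\,Z_{k,n}(r).\tag{4.1}$$

Put $r=t\rho$ and $z=t^2$, and abbreviate $C_k=C_k(\rho)$. It suffices to treat nonzero complex $\rho_j$. Let $\omega'=t\partial_t\omega_{t\rho}$. Then

$$\mathcal R(z):=t\partial_tL=\omega'(E_{t\rho})=\sum_{n\ge1}\mathcal R_nz^n .$$

We continue $\mathcal R$ to large $z$ and locate its poles. This determines $\mathcal R_n$ below order $n(n-1)$ in $Q$. A separate argument shows that $\mathcal R_n$ is a polynomial that stops at that order.

It is convenient to count orders with a non-archimedean absolute value. For $f\in\mathbb C(Q)$ put $\|f\|=e^{-\operatorname{ord}f}$, where $\operatorname{ord}$ is the total order of vanishing at $Q=0$. Extend it to a complete algebraically closed field $\mathbb K$, which then contains $\mathbb C[[Q]]$. The size of a matrix is the largest size of its entries, so $\|P_n^{\pm1}\|=1$. In sections 4.1 to 4.3 we allow $t,\rho_j\in\mathbb K$, with $\|\rho_j\|=1$.

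### 4.1 An orthogonal decomposition

Define iterated $q$-commutators by

$$y_\emptyset=y,\qquad y_{wi}=y_w\,i-r_iq_{iw}\,i\,y_w,\tag{4.2}$$

and extend linearly in $w$. For $d=1$ their Wick polynomials are the Al-Salam–Chihara polynomials, which Szabłowski [13] used to expand the inverse Mehler kernel.

The vectors $u\,y_w$ form a basis, because they are unitriangular with respect to the words $uyw$. Induction on (4.2) gives $a_jy_w=0$ for $j=1,\dots,d$. It also gives, for $|w|=k$,

$$a_y\,y_w=\Pi_kw,\qquad \Pi_k=(1-zC_k)\cdots(1-zC_1),$$

where $C_l$ acts on the first $l$ letters. Now $y_w-yw$ is a combination of words that begin with a letter other than $y$, and such words are orthogonal to every $y_{w'}$. It follows that different values of $k$ are orthogonal, and that

$$\langle u\,y_w,u'y_{w'}\rangle=\langle u,u'\rangle\,\langle w,\Pi_kw'\rangle .\tag{4.3}$$

The matrix $C_k$ is a permutation matrix with weights of size $e^{1-k}$, and $C_k^k$ is diagonal. So $C_k$ is diagonalizable, with eigenvalues of size $e^{1-k}$. Call $t_0$ *singular* if some $1-t_0^2C_k$ has a kernel. This $k$ is determined by $\|t_0\|$. Consequently every inverse Gram matrix has at most a simple pole at $t_0$.

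By (2.8), the $m$th term of (2.9) has size at most $C^me^{-m(m-1)/2}$. The bound is uniform on any disc in $t$, once the finitely many poles in that disc are cleared. So $E_{t\rho}$ is an entire kernel over $\mathbb K$, meromorphic in $t$, with at most simple poles at the singular points.

We now insert the basis $u\,y_w$, with $|u|+|w|=2m$ and $|w|=k$, into $\omega'(E_{t\rho})$. By (2.7), only words with $m$ letters on each side of $y$ contribute to $\operatorname{tr}$ or to $\omega'$. These come from the terms of $y_w$ in which $j=k-m$ letters have moved to the left of $y$.

Each moved letter crosses all the letters before it. Such a term therefore carries $t^j$ times a factor of size at most $e^{-j(j-1)/2}$. The functional $\operatorname{tr}$ supplies $t^m$ times a factor of size at most $e^{-m(m-1)/2}$, and $\omega'$ supplies $t^m$ times a factor of size at most $1$. None of these factors depends on $t$. Using (4.3), we obtain

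$$\mathcal R(z)=\sum_{m\ge0}\sum_{j=0}^m z^{m+j}\operatorname{Tr}\big[M_{mj}\,\Pi_{m+j}^{-1}\big],\qquad \|M_{mj}\|\le e^{-m(m-1)/2-j(j-1)},\tag{4.4}$$

with matrices $M_{mj}$ independent of $z$.

### 4.2 The poles

At a singular point the probe combines with $k$ ordinary chords into a null state. After rescaling, that state behaves as a new probe.

Fix a singular $t_0$, with its value of $k$, and put $\epsilon=t/t_0-1$. In this subsection $\omega'$ is evaluated at $t_0$. We use the following elementary fact, familiar from Jantzen filtrations. If a symmetric matrix $A(\epsilon)$ has an inverse with at most a simple pole, then $A'(0)$ is nondegenerate on $\ker A(0)$. Otherwise there would be a nonzero $v\in\ker A(0)$ with $A'(0)v=A(0)v'$ for some $v'$, and then $A(\epsilon)(v-\epsilon v')=O(\epsilon^2)$.

We may therefore choose a homogeneous basis $v_1,\dots,v_\mu$ of $\ker\Pi_k(t_0^2)$ that is orthonormal for $\partial_\epsilon\langle\cdot,\Pi_k\,\cdot\rangle$. Here $\mu=\dim\ker(1-t_0^2C_k)$. Define

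$$K_a=W(y_{v_a})\big|_{t=t_0},\qquad r^a_j=t_0\rho_j\,q_{jv_a}.$$

All the $r^a_j$ have size $e^{-(k+1)/2}<1$, so $E_{r^a}$ exists and is entire.

**Lemma.** *For every kernel $G$,*

$$\omega'(K_a^\dagger GK_b)=\delta_{ab}\,\omega_{r^a}(G).\tag{4.5}$$

*Moreover,*

$$E_{t\rho}=\frac1\epsilon\sum_{a=1}^\mu K_a^\dagger E_{r^a}K_a+O(1).\tag{4.6}$$

*Proof.* Call a vector or kernel null if it lies in the radical of the form (2.5) at $t_0$. By (4.3) and (4.2), the null vectors are spanned by the $u\,y_{v_a}u'$. A nontrivial contraction of $y_{v_a}$ in (2.3) would produce a null vector of lower degree, so it vanishes. Hence, at $t_0$,

$$W(u\,y_{v_a}u')=\big(W(u)\otimes W(u')\big)K_a .$$

The null kernels are thus the sums of terms $GK_a$.

For two null kernels $K,K'$, the number $\omega'(K^\dagger K')$ may be computed by extending them to any regular families in $t$ and differentiating their pairing. The variations of the kernels themselves drop out at first order. By (4.2), $y_vu'$ equals $r_{u'}q_{u'v}\,u'y_v$ plus terms $u''y_w$ with $|w|>k$. So (4.3) gives

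$$\langle y_{v_a}u',\,u\,y_{v_b}\rangle=r_{u'}\,q_{u'v_a}\langle u',u\rangle\,\langle v_a,\Pi_kv_b\rangle.$$

The derivative of this identity is (4.5) for $G=W(u)\otimes W(u')^*$. These kernels span, so (4.5) follows.

Let $\mathcal E$ be the coefficient of $1/\epsilon$ in $E_{t\rho}$. Expanding (2.10) shows that $\mathcal E$ is null, and that

$$\omega'(K^\dagger\mathcal E)=\operatorname{tr}K\qquad\text{for every null }K.$$

These conditions determine the Wick expansion of $\mathcal E$. Indeed, on null vectors the derivative of the form is block diagonal in the degree, and each block is nondegenerate by the elementary fact above.

The sum in (4.6) is entire and null. For $K=GK_a$, equations (4.5) and (2.10) give

$$\omega'\Big(K_a^\dagger G^\dagger\sum_bK_b^\dagger E_{r^b}K_b\Big)=\omega_{r^a}(G^\dagger K_a^\dagger E_{r^a})=\operatorname{tr}(G^\dagger K_a^\dagger)=\operatorname{tr}(GK_a).$$

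So this sum is $\mathcal E$. ∎

Apply $\omega'$ to (4.6). The coefficient of $1/\epsilon$ in $\mathcal R$ is $\sum_a\omega_{r^a}(E_{r^a})=\mu$. Since $1-z/t_0^2=-2\epsilon+O(\epsilon^2)$, the function

$$H(z)=\mathcal R(z)+2\sum_{k\ge1}\operatorname{Tr}\frac{zC_k}{1-zC_k}\tag{4.7}$$

has no poles. It is an entire function on $\mathbb K$.

### 4.3 Low orders

Fix $n\ge1$, and consider the circle $\|z\|=e^{2n-1/2}$. It avoids all poles, and on it

$$\|z(1-zC_l)^{-1}\|\le\min\big(\|z\|,e^{l-1}\big).$$

In (4.4), use the second bound for $l\le m$ and the first for $l>m$. The $(m,j)$ term then has size at most $\|z\|^je^{-j(j-1)}$. This is largest at $j=n$. The added terms in (4.7) have size at most $1$, so $\|H(z)\|\le\|z\|^ne^{-n(n-1)}$ on the circle.

By the non-archimedean Cauchy inequality, the coefficient of $z^n$ in $H$ has size at most $e^{-n(n-1)}$. Since $\operatorname{Tr}C_k^n$ is homogeneous of degree $(k-1)n$ in $Q$, we conclude that

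$$\mathcal R_n=-2\sum_{k<n}\operatorname{Tr}C_k^n+\big(\text{terms of order at least }n(n-1)\big).\tag{4.8}$$

### 4.4 High orders

Now let the $\rho_j$ be complex, and expand the logarithm in (4.1). Let $\psi_\alpha$ run over a homogeneous orthonormal basis of the span of the nonempty words, over the algebraic closure of $\mathbb C(Q)$. Then

$$\mathcal R_n=2n\sum_{m=1}^{2n}\frac{(-1)^{m-1}}m\sum_{|\psi_{\alpha_1}|+\dots+|\psi_{\alpha_m}|=2n}\rho_{\psi_{\alpha_1}}\cdots\rho_{\psi_{\alpha_m}}\;\tau\big(W(\psi_{\alpha_1})\cdots W(\psi_{\alpha_m})\big)^2.\tag{4.9}$$

This is a rational function of $Q$, and it does not depend on the basis.

We first show that it is a polynomial. Fix an irreducible polynomial in $\mathbb C[Q]$, and let $\mathcal O$ be the localization at it, a discrete valuation ring containing $\frac12$. The form can be diagonalized over $\mathcal O$, with a homogeneous basis $e_\alpha$ and $\langle e_\alpha,e_\alpha\rangle=\lambda_\alpha\neq0$.

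Expanding the product $e_\alpha e_\beta$ shows that $\langle e_\alpha e_\beta,e_\gamma\rangle$ is divisible by $\lambda_\gamma$. Expanding the splitting of $e_\gamma$ in (2.2) shows that it is divisible by $\lambda_\alpha\lambda_\beta$. Its square is therefore divisible by $\lambda_\alpha\lambda_\beta\lambda_\gamma$. In the same way, $\langle e_\alpha^*,e_\beta\rangle^2$ is divisible by $\lambda_\alpha\lambda_\beta$.

With $\psi_\alpha=e_\alpha/\sqrt{\lambda_\alpha}$, the numbers $\langle\psi_\alpha\psi_\beta,\psi_\gamma\rangle$ and $\langle\psi_\alpha^*,\psi_\beta\rangle$ are thus integral over $\mathcal O$. They are the structure constants of concatenation, splitting and contraction, which are the only operations in (2.3). So every term of (4.9) is integral, and $\mathcal R_n\in\mathcal O$. This holds for every irreducible polynomial, so $\mathcal R_n\in\mathbb C[Q]$.

To find the degree, write (4.9) in the basis of words. Each term is a product of two moments and of one entry of $P_l^{-1}$ for each Wick polynomial of length $l$. A moment is a sum over diagrams with $n$ chords. It has degree at most $n(n-1)/2$, and only the diagram joining opposite points attains this degree.

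The top-degree part of $P_l$ is the weighted reversal of words, which is invertible. So the entries of $P_l^{-1}$ have degree at most $-l(l-1)/2$. Hence $\deg\mathcal R_n\le n(n-1)$. That degree is reached only when $m=2n$ and both diagrams join opposite points. The top-degree part is

$$-\sum_{|w|=n}\rho_w^2\prod_{a<b}q_{w_aw_b}^2=-\operatorname{Tr}C_n^n.$$

Together with (4.8), this gives $\mathcal R_n=-2\sum_{k<n}\operatorname{Tr}C_k^n-\operatorname{Tr}C_n^n$. Theorem 1 follows. ∎

## 5 The sphere

**Theorem 2.** *The series (1.4) converges absolutely for $|q_{ij}|<1$, and it satisfies (1.2) for all real symmetric $Q$ in this range.*

If $|q_{ij}|\le q$, then $|Z_{k,n}(\mathbf 1)|\le d^kq^{(k-1)n}$ and $|Z_{k,n}(q_i)|\le d^kq^{(k+1)n}$. Since $n\ge k$, the series converges locally uniformly. Both sides of (1.2) are then holomorphic on the polydisc, so it suffices to compare Taylor series. In sections 5.1 and 5.2, everything is a formal power series in $Q$ whose coefficients are polynomials in the $X_i$.

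### 5.1 Changing the weights by a change of variables

Following Voiculescu [14], define

$$\partial_i^*(a\otimes b)=a\,\xi_i\,b-(1\otimes\tau)(\partial_ia)\,b-a\,(\tau\otimes1)(\partial_ib).\tag{5.1}$$

Applying (2.11) to $bfa$ gives $\tau\big((\partial_i^*G)f\big)=\operatorname{tr}(G^{\mathsf T}\partial_if)$.

Consider a variation $\dot Q$ supported in row and column $i$. Let $\delta\Xi$ be the derivative of $\Xi_r$ in $r$, at fixed $Q$ and at $r=q_i$. The direction is $\delta r_j=\dot q_{ij}$ for $j\ne i$, and $\delta r_i=\frac12\dot q_{ii}$. Put $U=\frac12\partial_i^*\delta\Xi$. Then

$$\dot\tau(f)=\tau(\partial_if\#U).\tag{5.2}$$

To see this, take $f$ to be a monomial. The right side is half the sum over ordered pairs of letters $X_i$ in $f$, joined by a chord whose crossing weights are varied by $\delta r$. A crossing between species $i$ and $j\ne i$ is seen from two endpoints. A crossing within species $i$ is seen from four. Each crossing is thus varied by exactly $\dot q_{ij}$.

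### 5.2 Matter and ghost determinants

Let $D$ be the derivative along such a constant $\dot Q$. Extend it to a derivation $\nabla$ of polynomials and kernels by $\nabla X_a=U_a$, where $U_i=U$ and the other $U_a$ vanish. By (5.2), $D\circ\tau=\tau\circ\nabla$ and $D\circ\operatorname{tr}=\operatorname{tr}\circ\nabla$. Therefore

$$DL(r)=\operatorname{tr}(E_r\nabla\Xi_r)=-\omega_r(\nabla E_r).\tag{5.3}$$

This holds for $r=t\mathbf 1$ with $t$ fixed. It also holds for $r=q_a$, in which case $D$ acts on $r$ as well.

For $r=t\mathbf 1$ we write $E_t$ and $\omega_t$. By (4.3), every $Q$-coefficient of $(1-t^2)E_t$ is a polynomial in $t$. The point $t_0=1$ is singular, with $k=1$ and $\Pi_1=1-t^2$. Its null kernels are generated by the commutators

$$\Gamma_a=1\otimes X_a-X_a\otimes1=\Gamma_a^\dagger,$$

and the new probes have $r^a=q_a$. The lemma becomes

$$\lim_{t\to1}\frac{\omega_t(\Gamma_aG\,\Gamma_b)}{1-t^2}=\delta_{ab}\,\omega_{q_a}(G),\qquad E_t=\frac1{1-t^2}\sum_a\Gamma_aE_{q_a}\Gamma_a+F_t,\tag{5.4}$$

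where $F_t$ is regular at $t=1$. We insert this into (5.3) and let $t\to1$.

The regular part does not contribute. The identity $\omega_t(E_t)=1$ and (5.4) give $\omega_1(F_1)=1-d$. Since $\omega_1(a\otimes b)=\tau(ab)$, we have $\omega_1(\nabla F_1)=D\,\omega_1(F_1)=0$.

For the singular part, a telescoping sum gives

$$\nabla\Gamma_a=1\otimes U_a-U_a\otimes1=\sum_b(\partial_bU_a)\,\Gamma_b=\sum_b\Gamma_b\,(\partial_bU_a)^{\mathsf T}.$$

When $\nabla$ acts on the right-hand $\Gamma_a$ in (5.4), the limit is $\omega_{q_a}(E_{q_a}\partial_aU_a)=\operatorname{tr}\partial_aU_a$. The left-hand $\Gamma_a$ gives the same. When $\nabla$ acts on $E_{q_a}$, the limit is $-DL(q_a)$, by (5.3). Hence

$$2\operatorname{tr}\partial_iU=\sum_aDL(q_a)-\lim_{t\to1}DL(t\mathbf 1).\tag{5.5}$$

By (2.11) and (5.2), the left side is $2\tau(\xi_iU)=2\dot\tau(V)$. On the right we substitute Theorem 1. The terms of $L(t\mathbf 1)$ with $k=1$ do not depend on $Q$, so they drop out. What remains is twice the derivative of (1.4). Variations supported in one row and column span all variations, so Theorem 2 follows. ∎

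A probe with $r=\mathbf 1$ commutes with all the matrices, and it enters (5.5) with the opposite sign to the others. In this sense it is the ghost for conjugation by $U(N)$.

### 5.3 Examples

For the two-matrix model, put $g=\gcd(k,n)$, $\kappa=k/g$ and $\nu=n/g$. The words that contribute to $Z_{k,n}$ are the $\kappa$th powers of words of length $g$. Sorting these by their numbers $a$ and $b$ of each letter gives

$$S=\log(2\pi e)+\frac12\sum_{1\le k\le n}{\vphantom{\sum}}'\;\frac1n\sum_{a+b=g}\binom ga\,q_A^{\nu a(\kappa a-1)}q_B^{\nu b(\kappa b-1)}\tilde q^{\,2\kappa\nu ab}\Big[1-\delta_{k1}-q_A^{2\nu a}\tilde q^{\,2\nu b}-\tilde q^{\,2\nu a}q_B^{2\nu b}\Big].\tag{5.6}$$

At $q_B=0$ this reproduces section 3. The first corrections are

$$S-S\big|_{q_B=0}=-\frac{q_B^2}8\sum_{l\ge0}s_l^2+\frac{q_B^3}6\sum_{l\ge0}s_l^3+O(q_B^4),\qquad s_l=(-1)^lq_A^{l(l-1)/2}\tilde q^{\,2l}.$$

The $s_l$ are the eigenvalues of the $q$-deformed 6j symbol [2, section 9.1.2]. The two terms are thus the necklace diagrams with two and three crossings of $B$-chords. This is an independent check, since the proof never used the 6j symbol.

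When all the weights equal $q$, we obtain

$$S-\frac d2\log(2\pi e)=\frac12\sum_{1\le k\le n}{\vphantom{\sum}}'\;\frac{d^{\gcd(k,n)}q^{(k-1)n}}n\big(1-\delta_{k1}-d\,q^{2n}\big)=-\frac{d^2q^2}8+\frac{d\,q^3}6-\frac{d^2q^4}8+\cdots.\tag{5.7}$$

## 6 Counting matrices

A saddle need not dominate a matrix integral, and according to [2] this one can be unstable. It is therefore a separate question whether $S$ counts anything.

The count is defined by Voiculescu's microstates free entropy $\chi$ [15]. Take the $d$-tuples of Hermitian $N\times N$ matrices of norm at most $R$ whose normalized moments up to degree $m$ are within $\varepsilon$ of (1.1). Using the Hilbert–Schmidt volume, form

$$\limsup_{N\to\infty}\Big(\frac1{N^2}\log\operatorname{vol}+\frac d2\log N\Big).$$

Then $\chi$ is the supremum over $R$ of the infimum over $m$ and $\varepsilon$.

**Theorem 3.** *Let $Q$ be real and symmetric. Suppose that the species can be ordered so that*

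$$\sum_{j\le i}|q_{ij}|<1\qquad\text{for every }i.\tag{6.1}$$

*Then $\chi$ is equal to the series (1.4).*

The proof is in appendix A. It turns on the rows of $Q$ one at a time and integrates the change of variables (5.2). Condition (6.1) makes the propagator of the moving matrix converge absolutely. The same argument shows that, under (6.1), the mixed $q$-Gaussians generate the same $C^*$-algebra as $d$ free semicirculars. For sufficiently small weights this was proved in [7,8].

For equal weights, (6.1) reads $d|q|<1$. For the model of [2] it reads $\tilde q+\min(q_A,q_B)<1$. The double-trumpet series obtained in [2, section 9] converges only for $q_A+\tilde q<1$, and its divergence signals an unstable saddle. In the region

$$q_B+\tilde q<1\le q_A+\tilde q$$

that series diverges, and yet the saddle gives the exact leading volume of the matrices with the prescribed correlators.

## 7 The JT limit and the Hagedorn temperature

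Take the SYK weights $q_A=e^{-\lambda}$, $\tilde q=e^{-\lambda\Delta}$ and $q_B=e^{-\lambda\Delta^2}$, with $\Delta>0$ fixed. The matter partition function found in [2] has a pole at the inverse temperature $b_H$ given by

$$e^{-b_H}+e^{-\Delta b_H}=1.$$

**Corollary 4.** *With these weights the saddle entropy is negative for small $\lambda$, and*

$$\lim_{\lambda\to0}\lambda\log(-S)=\frac{b_H^2}4.\tag{7.1}$$

*Proof.* Give the letters $A$ and $B$ the dimensions $1$ and $\Delta$. For a word $u$, let $h_u$ be the sum of the dimensions of its letters, and let $\sigma_u$ be $h_u^2$ minus the sum of their squares. Then $h_u^2-Ch_u\le\sigma_u\le h_u^2$.

The number of words with $h_u\le h$ obeys $\mathcal N(h)=1+\mathcal N(h-1)+\mathcal N(h-\Delta)$ for $h\ge0$, so it equals $e^{b_Hh+O(1)}$. The sum $\Sigma(\lambda)=\sum_ue^{-\lambda\sigma_u}$ is therefore dominated by $h_u\approx b_H/2\lambda$, and $\lambda\log\Sigma(\lambda)\to b_H^2/4$.

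We have $Z_{k,k}(\mathbf 1)=\sum_{|u|=k}e^{-\lambda\sigma_u}$ and $\sum_iZ_{k,k}(q_i)=Z_{k+1,k+1}(\mathbf 1)$. The terms of (1.4) with $k=n$ therefore add up to

$$-\sum_{|u|\ge2}\frac{e^{-\lambda\sigma_u}}{4|u|(|u|-1)}.$$

All these terms are negative. The dominant words have length $O(1/\lambda)$, so this sum has the same exponential growth as $\Sigma(\lambda)$.

In the remaining terms $\nu\ge2$. Those with $k=1$ contribute $O(\log\frac1\lambda)$. For $k\ge2$ the word $u^\kappa$ has weight $e^{-\lambda\nu x}$, where $x=\sigma_u+(\kappa-1)h_u^2$ is bounded away from zero. The axis factors are at most $1$. Summing over $\nu\ge2$ and $\kappa\ge1$ bounds these terms by $C\lambda^{-2}\Sigma(2\lambda)$, which has half the exponential growth. ∎

## 8 Discussion

### 8.1 Summary of results

The potential of the $q$-deformed model has infinitely many interactions, but its saddle entropy reduces to the two families of diagrams in (1.4). The sum has no singularity at the Hagedorn transition. In the range (6.1) it is the actual volume entropy of the ETH ensemble.

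### 8.2 Other amplitudes

Recent work on this model has studied the discrete volumes of its one-matrix version [16], a realization of the chord rules by planar maps [17], and trumpets with matter [18]. Those quantities have boundaries, whereas (1.4) is the closed amplitude with all matter loops included. The cyclic operators $C_k$ also occur in Zagier's Gram determinant [11]. What distinguishes the sphere is the cutoff $k\le n$, which makes the sum converge for every $|q_{ij}|<1$.

### 8.3 Future directions

We have not shown that $\chi=S$ outside (6.1). The change of variables in appendix A is not controlled there, so Corollary 4 is a statement about the saddle only.

A geometric derivation of (1.4) would also be welcome. On a convex surface of revolution, closed geodesics oscillate about the equator like the torus links in our sum, and the equator resembles their axis. Curves of this kind are central to Angenent's Morse theory for closed geodesics [19]. This suggests that the coefficients in (1.4) are Euler characteristics of spaces of curves on the sphere. We offer this only as a heuristic.

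## A Proof of Theorem 3

In this appendix $\|\cdot\|$ is the operator norm, and the star is the adjoint. For real $Q$ with $|q_{ij}|<1$, the $X_i$ are bounded self-adjoint operators on a Fock space, $\tau$ is a faithful trace, and every $P_n$ is positive definite [4]. We use three further published facts.

**(a)** For $u$ of length $n$, $\|W(u)\|\le C(n+1)\|W(u)\|_2$, where $C$ depends only on an upper bound $q<1$ for the $|q_{ij}|$ [20].

**(b)** The natural map from the projective tensor product of two $C^*$-algebras to their minimal tensor product is injective [21].

**(c)** The entropy $\chi$ has the following properties [15]. It equals $\frac d2\log(2\pi e)$ at $Q=0$. It is upper semicontinuous under convergence of moments with bounded norms. For a fixed self-adjoint polynomial $p$ and all sufficiently small real $h$, replacing $Y_i$ by $Y_i+hp(Y)$ adds $\operatorname{tr}\log|1+h\,\partial_ip(Y)|$ to $\chi(Y)$. The allowed range of $h$ is uniform over tuples $Y$ of bounded norm.

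We go from $0$ to $Q$ in $d$ stages. At stage $i$ we turn on the weights $q_{ij}$ with $j\le i$ linearly in a parameter $s$. The weights $q_{ij}$ with $j>i$ still vanish, so $\sum_j|q_{ij}(s)|<1$. Write $X(s)$, $\tau_s$ and $S(s)$ along this path. By compactness, it suffices to prove

$$\chi(X(s''))\ \ge\ \chi(X(s'))+S(s'')-S(s')\tag{A.1}$$

for all $s',s''$, in either order, near any given $s_0$.

### A.1 The velocity on a neighborhood

Applying (a) to $(p^*p)^k$ shows that $\|p(X(s))\|$ is the uniform limit of $\tau_s((p^*p)^{2k})^{1/4k}$. It is therefore continuous in $s$, for every polynomial $p$.

In a homogeneous orthonormal basis, (a) bounds the projective norm of (2.6) by $C^2\sum_n(n+1)^2(\sum_j|r_j|)^n$. This is finite for $r$ near $q_i(s)$. By (2.10) and (b), $\Xi_r$ is then an inverse of $E_r$ in the projective tensor product. It is a two-sided inverse, because it and $E_r$ are invariant under $\dagger$.

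At $s_0$ and $r=q_i(s_0)$, choose a polynomial kernel $G_0$ such that $1-G_0E_r$ and $1-E_rG_0$ have projective norm below $\frac18$. Split each into a polynomial part and a tail. Choose the tail to have size below $\frac18$ when each letter is bounded by $1+\max_j\|X_j(s_0)\|$. The $X_j(s_0)$ satisfy no polynomial relation, so each polynomial part can be written as a finite sum

$$\sum_la_l\otimes b_l,\qquad\text{with}\quad\sum_l\|a_l(X(s_0))\|\,\|b_l(X(s_0))\|<\tfrac14.$$

Let $\mathcal L$ be the finite list consisting of the $X_j$, the $a_l$, the $b_l$ and their adjoints. Fix a small $\eta>0$. For $c=1,\dots,6$, let $\Omega_c$ be the class of tuples $Y$ in unital $C^*$-algebras, not necessarily self-adjoint, such that

$$\|p(Y)\|\le\|p(X(s_0))\|+c\eta\qquad\text{for all }p\in\mathcal L.$$

Let $\mathcal B_c$ be the completion of the polynomials in the norm $\|p\|_{(c)}=\sup_{Y\in\Omega_c}\|p(Y)\|$. For small $\eta$, a Neumann series shows that $E_r$ is invertible in $\mathcal B_6\hat\otimes\mathcal B_6^{\rm op}$. The inverse is analytic in $(Q,r)$ near the base point. We restrict $s$ to an interval about $s_0$ on which this holds and $X(s)\in\Omega_1$.

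A perturbation of sufficiently small norm takes $\Omega_c$ into $\Omega_{c+1}$. For $Y,Y'\in\Omega_c$ and a small perturbation $H$ of $Y_i$, we therefore have

$$\begin{aligned}\|\partial_ip(Y)\#H\|&\le C\|p\|_{(c+1)}\|H\|,\\ \|p(Y+H)-p(Y)-\partial_ip(Y)\#H\|&\le C\|p\|_{(c+1)}\|H\|^2,\\ \|\partial_ip(Y\otimes1,1\otimes Y')\|_{\min}&\le C\|p\|_{(c+1)}.\end{aligned}\tag{A.2}$$

The first two are Cauchy estimates. For the third, evaluate $p$ on upper triangular $2\times2$ matrices with diagonal entries $Y_j\otimes1$ and $1\otimes Y'_j$, and with a small scalar in the corner of the $i$th one.

By the third estimate, the maps $(1\otimes\tau_s)\partial_i$ and $(\tau_s\otimes1)\partial_i$ are uniformly bounded from $\mathcal B_6$ to $\mathcal B_5$. They are continuous in $s$ on polynomials. So the definition of $U$ in section 5.1, with $E_r^{-1}$ in place of $\Xi_r$, gives a continuous family $U_s\in\mathcal B_5$.

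Evaluated on $X(s)$, the kernel $E_r^{-1}$ is $\Xi_r$. The proof of (5.2) therefore applies, and

$$\dot\tau_s(f)=\tau_s(\partial_if\#U_s),\qquad \operatorname{tr}_s\partial_iU_s=\tau_s(\xi_iU_s)=\dot S(s).\tag{A.3}$$

The last equality is Theorem 2. These identities are unchanged if we replace $U_s$ by its self-adjoint part, and we do so. They also give $|\dot\tau_s(f)|\le C\|f\|_{(2)}$, so $\tau_s$ is Lipschitz in $s$ as a functional on $\mathcal B_2$.

### A.2 Following the flow

Fix a small $\varepsilon>0$. Choose self-adjoint polynomials $p_s$, taking finitely many values, with $\|p_s-U_s\|_{(5)}\le\varepsilon$. Put $h=(s''-s')/M$ and $s_l=s'+lh$. Let $\phi_l$ be the substitution $Y_i\mapsto Y_i+hp_{s_l}(Y)$. If the interval is short enough, independently of $\varepsilon$ and $M$, any sequence of these steps takes $\Omega_3$ into $\Omega_4$.

For a polynomial $f$, set $f_l=f\circ\phi_{M-1}\circ\dots\circ\phi_l$ and $f_M=f$. Then $\|f_l\|_{(3)}\le\|f\|_{(4)}$. By (A.2) and (A.3),

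$$\tau_{s_{l+1}}(f_{l+1})-\tau_{s_l}(f_l)=\int_{s_l}^{s_{l+1}}\Big[\tau_s(\partial_if_{l+1}\#U_s)-\tau_{s_l}(\partial_if_{l+1}\#p_{s_l})\Big]ds+O(h^2).$$

The element $\partial_if_{l+1}\#U_s$ is bounded in $\mathcal B_2$. The Lipschitz bound on $\tau_s$ and the continuity of $U_s$ then show that the integrand is $O(\varepsilon)+o(1)$ as $h\to0$, uniformly in $l$.

Let $Y^{(l)}$ be the image of $X(s')$ after $l$ steps. Summing over the steps shows that the moments of $Y^{(M)}$ converge to $\tau_{s''}$ when $h\to0$ and then $\varepsilon\to0$. Stopping the sum earlier shows that the moments of $Y^{(l)}$ approach $\tau_{s_l}$, uniformly in $l$.

By (c),

$$\chi(Y^{(M)})=\chi(X(s'))+\sum_{l<M}\Big[h\operatorname{tr}\partial_ip_{s_l}(Y^{(l)})+O_\varepsilon(h^2)\Big].$$

On $\Omega_4$, (A.2) bounds $|\operatorname{tr}\partial_ip(Y)|$ by $C\|p\|_{(5)}$. The compact family $U_s$ can be approximated in that norm by finitely many fixed polynomials, and for those the convergence of moments applies. The sum therefore tends to

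$$\int_{s'}^{s''}\operatorname{tr}_s\partial_iU_s\,ds=S(s'')-S(s').$$

Upper semicontinuity gives (A.1). Starting from $Q=0$ and using (A.1) in both directions proves Theorem 3. ∎

Finally, $U_s$ is locally Lipschitz by (A.2). The polygons $Y^{(l)}$ therefore converge in norm to the solution of $\dot Y_i=U_s(Y)$ inside $C^*(X(s'))$. Its endpoint has law $\tau_{s''}$. Solving the equation backwards shows that the endpoint generates the same $C^*$-algebra. Since the traces are faithful, this proves the isomorphism stated in section 6.
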